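# Formation of Stable Strategic Networks: Exact Conditions for Five Topologies and New Routes to $k$-Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhamal and Narahari gave sufficient conditions under which myopic agents, joining a network one at a time, form a star, complete, bipartite Turán, 2-star or $k$-star network. For $k\ge3$, their result needs a prebuilt base graph and one exact value of the link cost. In their model, with an unbounded number of entrants, we find necessary and sufficient conditions for all five topologies. For $k$-stars with $k\ge3$, we do this for base graphs with any number $m\ge1$ of leaves per center; when $m\ge2$, the link cost may range over an interval. We then dispense with the base graph for explicit open sets of benefit parameters, which exclude geometric decay. For every $k\ge4$, suitable constant conditions grow a single node into a network that eventually stays within 312 link edits of a $k$-star. For every $k\ge3$, changing the conditions twice yields an exact $k$-star at every size $n\ge4k+1$. We also give a faster algorithm for the edit distance to a $k$-star, for fixed $k$.

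**Keywords:** network formation, pairwise stability, network topology, graph edit distance.

## 1 Introduction

The owner of a social or organizational network can seldom dictate its links. The owner may, however, influence the cost of joining and the cost of keeping a link, and leave the members to act in their own interest. This raises an inverse problem: which parameter values, called the *conditions on the network*, force a prescribed topology to form?

Dhamal and Narahari [3] studied this problem in a model where nodes arrive one at a time and the network stabilizes between arrivals. We work in the same model. We need three definitions.

**Definition 1** [8]. A network is *pairwise stable* (or just *stable*) if no node gains by deleting one of its links, and no missing link would strictly benefit one endpoint without harming the other.

**Definition 2** [3]. A *$k$-star* consists of $k$ pairwise adjacent centers and leaves attached to them, where the numbers of leaves at any two centers differ by at most one. A *bipartite Turán graph* is a complete bipartite graph whose sides differ in size by at most one.

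**Definition 3.** The *edit distance* between two graphs of the same order is the least number of link additions and deletions that makes them isomorphic.

## 2 Motivation

Sufficient conditions do not tell the owner how much freedom there is. This matters most for $k$-stars, which spread the load of a large network over several centers.

For $k\ge3$, Proposition 5 of [3] allows only one value of the link cost. It also assumes that a $k$-star on $2k$ nodes has already been built by outside means, so that the agents only extend a core they have been given. It is argued in [2, 3] that growth from a single node is impossible if every $k$-star, however small, must be stable.

An owner who cares about the mature network need not insist on that requirement. We therefore ask for the exact conditions, and also whether the agents can create the $k$ centers themselves.

## 3 Relevant Work

The closest work is [3], with its preliminary version [2]. Its utility function combines the connections model of Jackson and Wolinsky [8] with the essential nodes of Goyal and Vega-Redondo [7]. Its dynamics follow Watts [12]. We know of no later strengthening of its formation results.

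Networks with a dense core also arise in other models. Van der Leij, in 't Veld and Hommes [10] obtain them with heterogeneous agents. Arieli et al. [1] obtain them as the Nash equilibria of a centrality game, in which every peripheral node is linked to the whole core. Fabrikant, Koutsoupias and Papadimitriou [5] study trees whose entrants trade centrality against a connection cost, as ours do, although their cost is geometric and their links are never revised.

Our edit distance algorithm combines the flow formulation of [3] with the matrix multiplication method of Eisenbrand and Grandoni [4]. That method is known to apply to coverage problems without capacities; see [6].

## 4 Contributions of this Paper

All formation results concern an unbounded sequence of entrants.

- We characterize the constant conditions under which the star, complete, bipartite Turán and 2-star topologies uniquely emerge from one node. Three of the regions in [3] turn out to be exact, while the Turán region is strictly larger. (Section 6.1)
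- For $k\ge3$, we characterize the constant conditions under which the $k$-star uniquely emerges from a stable base graph with $m$ leaves per center. Proposition 5 of [3] is the sufficiency half of the case $m=1$. (Section 6.1)
- Under explicit restrictions on the benefits, we grow $k$-stars from a single node. For $k\ge4$, constant conditions eventually give a $k$-star up to an error bounded independently of $k$ and of the network size. For $k\ge3$, two changes of conditions give an exact $k$-star from $4k+1$ nodes onwards. (Section 6.2)
- For fixed $k\ge2$, we improve the $O(\mu^{k+2})$ bound of [3] for computing the edit distance from a $\mu$-node graph to a $k$-star. For $k\ge8$ we need $\mu^{k+o(1)}$ arithmetic operations. (Section 7)

## 5 The Model

### 5.1 The Utility Model

The parameters are benefits $b_1>b_2>\dots>0$ (with $b_\infty=0$), a link cost $c\ge0$, an entry factor $c_0\ge0$ and a rent rate $\gamma\in[0,1)$. Let $d_j$ denote degree and $l(v,w)$ distance. Let $E(v,w)$ be the set of nodes *essential* for $v$ and $w$, that is, interior to every path between them. The utility of node $j$ is

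$$u_j=d_j(b_1-c)+\sum_{l(j,w)>1}b_{l(j,w)}-\gamma\sum_{E(j,w)\ne\emptyset}b_{l(j,w)}+\gamma\sum_{\{v,w\}:\,j\in E(v,w)}\frac{2b_{l(v,w)}}{|E(v,w)|}.$$

Throughout, we write

$$x=b_1-c,\qquad y=b_3-x,\qquad \eta=1-\gamma,\qquad \alpha=b_2-b_3,\qquad \beta=b_3-b_4,$$

$$\rho=\frac{b_4-b_5}{\beta},\qquad \theta=\frac{c_0/\eta-\alpha}{\beta}.$$

Thus $y$ is a shifted link cost, and $\theta$ is a rescaled entry factor.

### 5.2 Dynamics of Network Evolution

In *stage $n$*, the $n$th node proposes a link to an existing node $v$ and pays a one-time fee $c_0d_v$, where $d_v$ is the degree before entry. A proposal is accepted if it does not lower the recipient's utility. The entrant chooses a best acceptable proposal, and enters only if its payoff is positive.

Nodes are then selected uniformly at random, one after another. A selected node makes a best strictly improving move, if it has one: it deletes one link or proposes one acceptable link. The stage ends when the network is stable. We call this stable network $g_n$.

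Conditions are constant unless stated otherwise. As in Section 7 of [3], a change of conditions takes effect with the entry that opens a stage.

**Definition 4.** The process *guarantees* a property if, under every rule for breaking ties, with probability one all nodes enter, all stages end and the property holds. A topology *uniquely emerges* if the process guarantees that every $g_n$ has that topology.

In particular, one finite run ending in a wrong stable network disproves unique emergence.

### 5.3 Incentives to Link and to Enter

The *worth* of a link $ij$ to $i$ is $u_i(g+ij)-u_i(g-ij)$. A node *refuses* a link of negative worth. Part (a) below is the argument used for Proposition 2 of [3].

**Lemma 1.** *Let $d$ be the distance from $i$ to $j$ in $g-ij$.*

*(a) Adding $ij$ lowers no contribution to $u_i$ except possibly that of $j$. Its worth to $i$ is at least $x-b_d$. In particular, a bridge is worth at least $x$.*

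*(b) Let $\gamma=0$ and $d<\infty$. Let $h$ be the number of neighbors of $j$ at distance at least 3 from $i$ in $g-ij$. The worth to $i$ is at least $x-b_d+h\alpha$. Equality holds if $h=0$, or if all nodes are within distance 3 of $i$ in $g-ij$.*

**Proof.** (a) Removing $i$ leaves the same graph with or without $ij$, so $i$ stays essential wherever it was essential. Distances and essential sets of connected pairs can only shrink, and newly connected pairs contribute nonnegatively. The contribution of $j$ changes from at most $b_d$ to $x$.

(b) The $h$ nodes move to distance 2. In the two equality cases, each of them was at distance 3, and no other node except $j$ moves closer. ∎

We often use two consequences of (b). If $h=0$, then $d\le3$ and the worth is at most $x-b_3$. If $d\ge4$, then $h\ge1$ and the worth is at least

$$\kappa:=x-b_4+\alpha .$$

Next consider entry when $x\ge0$. Every proposal of the entrant is accepted, and joining $v$ pays

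$$x+\eta\sum_{w\neq v}b_{1+l(v,w)}-c_0d_v.$$

This is positive if $x>0$ and $c_0\le\eta b_2$. In a network with $n$ nodes and diameter at most 4, it equals

$$x+\eta\big((n-1)b_3-\beta\varphi(v)\big),\qquad \varphi(v)=\theta d_v+n_3(v)+(1+\rho)n_4(v),\tag{1}$$

where $n_i(v)$ counts the nodes at distance $i$ from $v$. The entrant therefore minimizes $\varphi$.

## 6 Analysis of Relevant Topologies

### 6.1 Necessary and Sufficient Conditions

**Lemma 2.** *Fix $k\ge2$. If infinitely many $k$-stars are stable, then $\gamma=0$.*

**Proof.** Let a center $C$ have $t$ leaves, and let $w$ be a leaf of another center. By Lemma 1(a), the link $Cw$ is worth at least $x-b_2+t\eta\alpha$ to $w$, and at least $x-b_2+t\gamma(2b_2-b_3)$ to $C$. If $\gamma>0$, both are positive for large $t$. ∎

**Proposition 1.** *Starting from a single node, each topology below uniquely emerges if and only if the stated conditions hold.*

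*(a) Star: $b_1-\eta b_2\le c<b_1$ and $c_0<\eta(b_2-b_3)$.*

*(b) Complete graph: $c<b_1-b_2$ and $c_0\le\eta b_2$.*

*(c) Bipartite Turán graph: $b_1-b_2<c<b_1-b_3$, $\;c\ge b_1-b_2+\gamma(3b_2-b_3)$, and $\eta(b_2-b_3)<c_0\le\eta(b_2+b_3)$.*

*(d) 2-star: $\gamma=0$, $\;b_1-b_3\le c<b_1$, and $b_2-b_3<c_0<b_2-b_4$.*

In (c), the upper bound on $c_0$ in [3] was $\eta b_2$.

**Proof.** Sufficiency of the conditions in (a), (b) and (d) is, respectively, Proposition 1, Corollary 1 and Corollary 2 of [3]. We prove the rest. In every case, entry of the second node requires $x>0$.

**Necessity in (b).** The last move of stage 4 adds the sixth link, which is worth $x-b_2$ to both ends. So $x>b_2$. Entering $K_n$ pays $x+(n-1)(\eta b_2-c_0)$, so $c_0\le\eta b_2$.

**The first four nodes.** The other three topologies need the path $P_3$ to be stable, which means $x\le\eta b_2$. The four-node star is then stable too. For the fourth node, the middle of $P_3$ is a best choice exactly when $c_0\le\eta\alpha$, and an end is a best choice exactly when $c_0\ge\eta\alpha$. Hence (c) and (d) require $c_0>\eta\alpha$.

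Put

$$A=x-\eta b_3+\gamma b_2,\qquad B=x-b_2+\gamma(3b_2-b_3).$$

In $P_4$, the link between the ends is worth $A$ to each. A missing link between an end and an inner node is worth $A-\gamma b_2$ to the end and $B$ to the inner node.

If $A>0$, an end can close the cycle $C_4$, which is stable. If $A\le0$, then $P_4$ is stable: an end accepts an inner node only if $\gamma=A=0$, and then $B=-\alpha<0$.

**Necessity in (a).** By the last paragraph, a run that forms $P_4$ can end in a stable network other than the star. So $c_0<\eta\alpha$.

**Necessity in (d).** Lemma 2 gives $\gamma=0$, and stability of $P_4$ gives $x\le b_3$. If $c_0\ge b_2-b_4$, the fifth node can form a path $v_1\cdots v_5$. In this path:

- $v_1v_5$ and $v_1v_4$ are each worth $\kappa$ to $v_1$;
- $v_1v_4$ is worth $x-b_3\le0$ to $v_4$;
- $v_2v_4$ is worth $x-b_3$ to both ends;
- $v_3$ refuses every link.

If $\kappa\le0$, the path is stable. Otherwise $v_1$ can close $C_5$, which is stable. Neither is a 2-star.

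**Evolution in (c).** Suppose that

$$b_3\le x<\eta b_2,\qquad B\le0.\tag{2}$$

Take a complete bipartite graph with sides $P,Q$ of size at least 2, and an entrant $w$ adjacent to $j\ge1$ nodes of $P$. There are no triangles, so by Lemma 1(a) no link is deleted.

Every link inside $P$ or inside $Q\cup\{w\}$ is refused by an endpoint. Indeed, such a link is worth $x-b_2<0$ to one of its ends, with two exceptions. Both occur when $w$ has a single neighbor $v$.

- A link to $w$ is worth $x-\eta b_2<0$ to a node of $Q$.
- A link to another node of $P$ is worth $x-b_2+2\gamma\alpha=B-\gamma(b_2+b_3)$ to $v$. This is negative by (2), whether or not $\gamma=0$.

The remaining links join $w$ to $P$. They are worth at least $x-b_3$ to both ends, with equality when $j\ge2$. So if $x>b_3$, the stage ends with $w$ adjacent to all of $P$. If $x=b_3$, it ends with $j\le2$.

**Sufficiency in (c).** The conditions imply (2) and $x>b_3$. Let $|P|=p$ and $|Q|=q\ge1$, with $p\in\{q,q+1\}$. Joining a node of $P$ pays

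$$x+q(\eta b_2-c_0)+(p-1)\eta b_3\ \ge\ x-\eta b_3+q\big(\eta(b_2+b_3)-c_0\big)>0 .$$

Joining a node of $Q$ pays $(p-q)(c_0-\eta\alpha)$ less. So every entrant attaches to a largest side.

Stage 3 ends in $P_3$. In stage 4 we have $A>0$, and no inner node of $P_4$ proposes a link. An end strictly prefers the other end if $\gamma>0$, and is refused by the inner node if $\gamma=0$. Hence $g_4=K_{2,2}$. Each later stage turns $K_{p,q}$ into $K_{p,q+1}$, as shown above.

**Necessity in (c).** Stability of $K_{3,3}$ gives $x\ge b_3$. Entry into every $K_{p,p}$ gives $c_0\le\eta(b_2+b_3)$. It remains to exclude three cases.

*Suppose $x=\eta b_2$.* Let the fifth node $w$ attach to a node $v$ of $C_4$. Every second link raises its utility to $2x+2b_2$. So it may propose to a neighbor $u$ of $v$, which is indifferent and accepts. If $\gamma=0$, the result is stable and contains a triangle. If $\gamma>0$, deleting $uv$ gains $b_2-x$ for $u$, and this is a best response by Lemma 1(a). The result is the stable cycle $C_5$. Hence $x<\eta b_2$.

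*Suppose $B>0$.* An inner node of $P_4$ can link to the opposite end $e$, which accepts. The only improving move of $e$ is then to delete its original link, with gain $\eta b_2-x$. This gives the stable star. Hence (2) holds.

*Suppose $x=b_3$.* Stage 6 has $|P|=3$ and ends with $j\le2$, so $g_6\neq K_{3,3}$. ∎

The proofs of the other results of this section are in Appendices A to D.

**Proposition 2.** *Let $k\ge3$ and $m\ge1$, and take as base graph the $k$-star with $m$ leaves per center. This graph is stable, and the $k$-star uniquely emerges from it, if and only if*

$$\gamma=0,\qquad b_1-b_3\le c\le\min\{b_1,\ b_1-b_2+m(b_2-b_3)\},$$

$$b_2-b_3<c_0<b_2-b_3+\frac{(k-1)m}{m+k-2}\,(b_3-b_4).$$

*These conditions also suffice when the base graph is any $k$-star with at least $m$ leaves per center.*

For $m=1$ the conditions read $\gamma=0$, $c=b_1-b_3$ and $b_2-b_3<c_0<b_2-b_4$, as in [3]. For every $m\ge2$ and every benefit sequence, $c$ ranges over an interval of positive length, and the range of $c_0$ is strictly larger.

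### 6.2 Growing $k$-Stars from a Single Node

**Proposition 3.** *Let $k\ge4$ and $\gamma=0$, and suppose that*

$$\alpha+3\beta<y<\min\{2\alpha,\,b_3\},\qquad \max\Big\{\frac94,\ 3-\frac2{k-2}\Big\}<\theta<\min\Big\{3-\frac2{k-1},\ 2+\rho\Big\}.$$

*Starting from a single node, the process guarantees that for every $n\ge55k+156$, some set of fewer than 156 nodes can be removed from $g_n$ to leave a $k$-star. Moreover, the edit distance from such a $g_n$ to the $n$-node $k$-star is less than 312.*

If $\alpha>3\beta$, $b_3>\alpha+3\beta$ and $\rho\ge1$, one link cost serves all $k\ge4$, and the entry factor alone selects the number of centers. For example, take $(b_1,\dots,b_5)=(20,14,10,9,8)$ and $c=17.5$. Any $c_0\in(6.25,7)$ for which $2/(7-c_0)$ is not an integer then gives

$$k=2+\left\lfloor \frac{2}{7-c_0}\right\rfloor .$$

**Proposition 4.** *Let $k\ge3$, and suppose that $b_3>2\alpha$, $\alpha>3\beta$ and $\rho>10$. If $k=4$, suppose also that $\alpha>16(b_3-b_6)$. If $k=3$, suppose also that $b_2>720(b_2-b_5)$.*

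*Then there is a schedule for $(c,c_0,\gamma)$, fixed in advance and changing at only two stages, under which the process started from a single node guarantees that $g_n$ is a $k$-star for every $n\ge4k+1$. For $k\ge4$, the schedule has $\gamma=0$ throughout.*

One benefit sequence can meet these hypotheses for all $k$. For instance, take $b_2=200000$ and let the successive differences of $b_2,\dots,b_6$ be $210,1,11,1$.

Neither proposition covers $b_i=\delta^i$, since $\alpha>3\beta$ would need $\delta<1/3$ and $b_3>\alpha$ would need $\delta>1/2$.

### 6.3 Intuition Behind the Conditions

A high entry factor makes the early network a tree of depth two. The link cost in Proposition 3 makes two children of the root link exactly when each has at least three leaves.

For an entrant, each such link raises the index $\varphi$ of a child by $\theta$, through the fee. It also lowers $\varphi$ by 3, by bringing three leaves closer. Since $\theta<3$, members of the clique become more attractive as the clique grows. Once the number $s$ of children in the clique satisfies $s(3-\theta)>2$, no other child receives a third leaf. These $s$ children and the root become the centers.

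## 7 Computation of Graph Edit Distance

Let $\omega<2.38$ be the exponent of matrix multiplication. Le Gall [9] showed that an $N\times N^{0.3}$ matrix and an $N^{0.3}\times N$ matrix can be multiplied with $N^{2+o(1)}$ arithmetic operations.

**Theorem 1.** *Fix $k\ge2$. The edit distance from a graph $g$ with $\mu\ge2k$ nodes to the $k$-star of the same order can be computed with $\mu^{k+\omega-2+o(1)}$ arithmetic operations. If $k\ge8$, then $\mu^{k+o(1)}$ operations suffice.*

**Proof.** Let $g$ have $\xi$ links. Choose a set $C$ of $k$ centers, spanning $e(C)$ links. Choose balanced leaf quotas $(m_i)_{i\in C}$ with sum $\mu-k$; there are at most $2^k$ choices. By the max-flow min-cut theorem, the largest number of center–leaf links that can be retained is

$$F=\min_{S\subseteq C}\Big(|N(S)\setminus C|+\sum_{i\in C\setminus S}m_i\Big),$$

where $N(S)$ is the union of the neighborhoods of the nodes in $S$. The edit distance is

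$$\xi+\binom k2+\mu-k-2\max\big(e(C)+F\big),$$

with the maximum taken over all centers and quotas. Given a table of $|N(S)|$ for $|S|\le k$, this takes $O(\mu^k)$ operations.

To build the table, we count, for each $k$-tuple of nodes with repetitions allowed, the nodes adjacent to no member of the tuple. Fix all but $2h$ coordinates. The counts are then the entries of a product of two 0–1 matrices, of sizes $\mu^h\times\mu$ and $\mu\times\mu^h$. There are $\mu^{k-2h}$ such products. Take $h=1$ for the first bound and $h=4$ for the second. ∎

A recent preprint of Uznański [11] replaces $0.3$ by $1/2$ in characteristic zero. With that result, the choice $h=2$ extends the second bound to all $k\ge4$.

## 8 Conclusion

For unbounded growth, we determined the exact conditions for the five topologies of [3], starting from a base graph in the case of $k$-stars with $k\ge3$. For restricted benefits, we showed that the agents can also build the centers themselves.

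We do not know whether constant conditions can guarantee an exact $k$-star, $k\ge3$, at all large sizes when growth starts from one node. Also open are an analogue of Proposition 3 for $k=3$, and analogues of Propositions 3 and 4 for geometric benefits.

# APPENDIX

## A Proof of Proposition 2

By Lemma 2 we may assume $\gamma=0$. The other conditions read

$$\max\{0,\ b_2-m\alpha\}\le x\le b_3,\tag{A.1}$$

$$0<\theta<\frac{(k-1)m}{m+k-2}.\tag{A.2}$$

**Stability.** Consider a $k$-clique whose $j$th node has $t_j\ge m$ leaves.

- A pendant link is worth $x$ to the center and at least $x$ to the leaf.
- The link to center $j$ is worth $x-b_2+t_j\alpha$ to another center.
- A missing center–leaf link is worth $x-b_2$ to the center.
- A link between two leaves is worth $x-b_2$ to both if they share a center, and $x-b_3$ to both otherwise.

So (A.1) is necessary for the stability of the base graph, and sufficient for the stability of all these networks. Assume it from now on.

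**Sufficiency.** In a $k$-star, let $t\ge m$ be the least number of leaves at a center. As $\theta>0$, the best centers are those with $t$ leaves. They have $\varphi=\theta(t+k-1)$, while every leaf has $\varphi\ge\theta+(k-1)t$. Since $(k-1)t/(t+k-2)$ increases with $t$, (A.2) makes these centers strictly better than every leaf.

Also $\theta<k-1$, so a leaf has $\varphi<n-1$. As $\beta<b_3$, the best payoff in (1) is positive. Each entrant therefore produces the next $k$-star, which is stable.

**Necessity of $\theta>0$.** If $\theta\le0$, a center with the most leaves minimizes $\varphi$. The first two entrants can then choose the same center, which gives a stable network that is not a $k$-star.

**Necessity of the upper bound.** If the bound fails, the first entrant $w$ can attach to a leaf of the center $C_1$. Call the $km$ leaves of the base graph *outer nodes*.

*Case $x<b_3$.* For a nonempty set $I$ of centers, let $G_I$ be the base graph with $w$ adjacent to exactly one outer node of each center in $I$. No $G_I$ is a $k$-star: it has diameter 4 if $|I|=1$, and too many links otherwise. We show that the stage never leaves this family.

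Only $w$ can be at distance 3 from a center. So any new link is worth at most $x-b_3<0$ to a center. A link between two outer nodes has $h=0$ in Lemma 1(b) for one of its ends, which refuses it. Likewise, $w$ refuses further outer nodes of centers in $I$.

Thus every addition enlarges $I$. The first addition is worth exactly $\kappa$ to the outer node, so $|I|\ge2$ occurs only if $\kappa\ge0$.

Links between centers are worth at least $x-b_2+m\alpha\ge0$, and bridges are worth at least $x\ge0$. Other links exist only when $|I|\ge2$. They lie on no cycle shorter than 5, so they are worth at least $\kappa\ge0$. Hence nothing is deleted.

*Case $x=b_3$.* Let the outer nodes not adjacent to $w$ move once each, beginning with one that does not belong to $C_1$. When $u$ moves, $w$ has a neighbor belonging to a center other than that of $u$. With $d=l(u,w)\in\{3,4\}$, the link $uw$ is therefore worth at least $x-b_d+\alpha>0$ to $u$. By Lemma 1(a), $w$ accepts it.

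The centers refuse $u$. A link to another outer node changes only the distances from $u$ to that node and to $w$. Its worth is thus at most $(x-b_3)+(b_2-b_d)=x-b_d+\alpha$. So linking to $w$ is a best response.

In the end, $w$ is adjacent to all outer nodes. The diameter is 2, so all additions are refused. Only links between centers lie in triangles, and they are worth at least $x-b_2+m\alpha\ge0$. All other links are worth at least $x-b_3=0$. This network is stable and is not a $k$-star. ∎

## B Two-Level Networks

A *two-level network* has a root $r$ adjacent to $D$ *children*, where child $i$ has $t_i\ge0$ pendant *leaves*. Any further links join two children. Here the word leaf never refers to a child. Put $L=\sum_i t_i$. A child is *full* if $t_i\ge3$, and *light* otherwise. The diameter is at most 4, so (1) applies.

**Lemma 3.** *Let $\gamma=0$, $x>0$ and $y>\alpha+3\beta$. In a two-level network, suppose that links between children join only full children, and that of any two nonadjacent children, one has at most three leaves.*

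*(a) Only links between children can be added. The link to child $j$ is worth $(t_j-1)\alpha-y$ to another child.*

*(b) Suppose also that $y<2\alpha$, and that at least three children are light whenever two children are adjacent. Then no link is deleted, and a missing link between children can be added exactly when both are full.*

**Proof.** (a) Consider a link from a node $z$ to a leaf of child $j$. If $l(z,j)\le2$, it is worth at most $x-b_3<0$ to $z$. Otherwise $z$ is a leaf of a child not adjacent to $j$, and by symmetry we may assume $t_j\le3$. The worth to $z$ is then

$$x-b_4+\alpha+(t_j-1)\beta=\alpha+t_j\beta-y<0.$$

The formula for children is Lemma 1(b).

(b) As $\alpha<y<2\alpha$, the worth in (a) is positive if $j$ is full and negative otherwise. Bridges are not deleted. If $ri$ is not a bridge, then $i$ is adjacent to another child. So $i$ is full, and at least three children are light. Lemma 1(b) applies with $h\ge3$ at both ends, and the link is worth at least $2\alpha-y>0$ to each. ∎

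**Lemma 4.** *Start from one node. Keep $\theta$ fixed with $1<\theta<2+\rho$, and keep $x>0$ and $c_0\le\eta b_2$. As long as entries are the only changes, the first five nodes form a path and the network remains a two-level tree. From five nodes on, $t_i\le D-1$ for all $i$, and each entrant chooses the root or a child with the fewest leaves, according to*

$$\varphi(r)=\theta D,\qquad \varphi(i)=\theta+L+(\theta-1)t_i.\tag{B.1}$$

**Proof.** In $P_3$, an end has $\varphi=\theta$ and the middle has $2\theta$. In $P_4$, an end has $\theta+1$ and an inner node has $2\theta$. So $P_5$ forms. Root it at its middle. From then on at least two children have leaves, so $L>t_i$ for all $i$.

We proceed by induction. A leaf of child $i$ has

$$\varphi=\theta+D-1+(1+\rho)(L-t_i).\tag{B.2}$$

If every child has a leaf, this is at least $\theta+(2+\rho)(D-1)>\varphi(r)$. Otherwise it exceeds the value $\theta+L$ of a leafless child by $D-1-t_i+\rho(L-t_i)>0$. So no leaf is chosen.

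Finally, $\varphi(i)=\theta(1+t_i)+L-t_i$. Hence $\varphi(i)\le\varphi(r)$ forces $1+t_i<D$, which preserves the bound on $t_i$. ∎

## C Proof of Proposition 3

We have $x>0$ and $c_0<\alpha+3\beta<b_2$, so every node enters. We show inductively that each $g_n$ is a two-level network in which two children are adjacent exactly when both are full.

Let $s$ count the full children, $a$ the light children, and $J$ the leaves of light children. Formulas (B.1) and (B.2) remain valid for the root, the light children and their leaves. For a full child $i$,

$$\varphi(i)=\theta(s+t_i)+J,\qquad \varphi(\text{leaf of }i)=\theta+a+L-t_i+\rho J.\tag{C.1}$$

A light child has $\varphi\le L+3\theta-2$, with equality when it has two leaves. If $D\ge8$, a leaf of a light child $i$ is never chosen, because its value exceeds $\varphi(i)$ by at least $D-1-2\theta>0$.

**Phase 1: $s\le k-2$.** Here $s(3-\theta)<2$. We claim that entrants choose only the root or a light child, and that $a\ge7$ once $s\ge1$. For $s=0$, Lemmas 3 and 4 give the first claim.

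Suppose $s\ge1$, $a\ge7$, and all full children have exactly three leaves. By (C.1), a full child has $\varphi=L+3\theta-s(3-\theta)$, and its leaves have $\varphi\ge L+\theta+4$. Both values exceed $L+3\theta-2$. Since also $D\ge8$, the first claim holds.

A light child receives a third leaf only if all light children have two leaves, so that $L=3s+2a$. It must also satisfy $L+3\theta-2\le\theta(s+a)$. Together these give

$$a\ge\frac{3\theta-2}{\theta-2}>7.$$

After that entry, $a\ge7$ and $J\ge14$. No other entry lowers $a$. By Lemma 3, the stage then adds exactly the links between the new full child and the earlier ones. This completes the induction.

The root is chosen only if $\theta(s+a)\le 3s+2a+3\theta-2$, which implies

$$(\theta-2)a<3\theta.\tag{C.2}$$

So the number of nodes is bounded during Phase 1. The phase therefore ends, with $s=k-1$, $a\ge7$ and $J\ge14$.

**Phase 2: $s=k-1$.** Now $s\ge3$ and $\theta<3-2/s$. Let $t\ge3$ be the least number of leaves of a full child.

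*No further child becomes full.* The inequality $\theta(s+t)<st+3\theta-2$ holds at $t=3$. As $s>\theta$, it holds for all $t\ge3$. Since $L\ge st+J$, some full child is strictly better than every light child with two leaves.

*No leaf is chosen.* Define

$$f(\nu)=\max\{7,\nu\}+(s-1)\nu-\theta(s+\nu-1).$$

Then

$$f(3)=3s+4-\theta(s+2)>0,\qquad f(7)=7s-\theta(s+6)>\frac{4(s-1)(s-3)}{s}\ge0 .$$

The function is affine on $[3,7]$ and increasing beyond 7, so it is positive on $[3,\infty)$.

Take $\nu=\min\{a,t\}$. The root or some full child has $\varphi\le\theta(s+\nu)+J$. A leaf of a full child has $\varphi\ge\theta+a+(s-1)t+J$, which is larger by at least $f(\nu)$. Leaves of light children were excluded above. By Lemma 3, every later stage consists of its entry alone.

*The number $J$ stays bounded.* While $t\le6$, the root is chosen only if $\theta a\le6\theta+J\le6\theta+2a$. As $\theta>9/4$, this forces $a<54$, and so does (C.2). Hence $a\le54$ and $J\le108$ up to the time when $t$ reaches 7.

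A full child is chosen only if it has exactly $t$ leaves. So $t$ does reach 7, at a time when all full children have seven leaves and $n\le8k+155$. Afterwards, every light child has

$$\varphi\ge\theta+st+J>\theta(s+t)+J,$$

because $f(t)>0$. So $J$ never changes again.

*The centers become balanced.* By (B.1) and (C.1), each further entrant adds 1 to a smallest of the $k$ numbers

$$a-J/\theta,\qquad t_i\quad(i\text{ full}).$$

Initially all are at most 54. Their maximum does not change while their spread exceeds 1, and a spread of at most 1 persists. Since $n=k+a+J+\sum_{i\text{ full}}t_i$, a spread above 1 implies

$$n\le55k+J(1+1/\theta)<55k+156 .$$

For $n\ge55k+156$, every full child therefore has $t$ or $t+1$ leaves, and $|a-J/\theta-t|\le1$. As $J\ge14$, it follows that $0\le a-t-1\le J/\theta$.

Remove the $J$ leaves of light children, together with $a-t-1$ light children. What remains is a $k$-star whose centers are the root and the full children. Fewer than $108\cdot13/9=156$ nodes were removed.

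Finally, cut each of these nodes from its parent and attach it instead to a center with the fewest leaves. This gives an $n$-node $k$-star with fewer than 312 edits. ∎

## D Proof of Proposition 4

**Growing a tree.** Begin with $\gamma=0$ and $2\alpha<y<b_3$. By Lemma 3(a), every two-level tree with all $t_i\le3$ is stable. We always take $x>0$ and $\theta\le10$. As $b_3>10\beta$, this gives $c_0<\eta b_2$, so every node enters.

For $q\ge4$, take $\theta=3+7/(q-3)$. We claim that entry number $4q+1$ produces the tree $T_q$ with $q$ children, each having three leaves. Apply Lemma 4 to a tree with at most $4q$ nodes, $D\le q$ and all $t_i\le3$.

- A fourth leaf at a child requires all $t_i=3$ and $4\theta+3(D-1)\le\theta D$. This says $(\theta-3)(D-4)\ge9$, which is false.
- If $D=q$, then $L\le3q-1$. Some child has $\varphi\le3\theta+3q-3<\theta q$, so the root is not chosen.

Both bounds therefore persist up to $4q+1$ nodes, where they force $T_q$.

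**Case $k\ge5$.** Grow $T_{k-1}$, which has $4k-3$ nodes. At stage $4k-2$, lower $c_0$ so that $0<\theta<1$. The next three entrants choose the root, since $\varphi(r)<k+1$ while every other node has $\varphi\ge3(k-2)$.

At stage $4k$, lower $c$ so that $\alpha+3\beta<y<2\alpha$. After this entry there are three light children. By Lemma 3, the $k-1$ full children link pairwise and nothing else happens. The result is a $k$-star with three leaves per center. The conditions now satisfy Proposition 2 with $m=3$.

**Case $k=4$.** Put $\varepsilon=b_3-b_6$. At stage 17, whose entry completes $T_4$, lower $c$ so that $\alpha+16\varepsilon<y<2\alpha$. Bridges are never deleted. While the twelve leaves remain pendant, all distances are at most 6.

A new link to a leaf brings only that leaf and its parent within distance 2. Its worth to the other end is at most

$$(x-b_6)+(b_2-b_6)+14\varepsilon=\alpha+16\varepsilon-y<0.$$

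So the leaves do remain pendant. A non-bridge link to a child is worth at least $2\alpha-y>0$ to the root or to another child. Hence links between children are always wanted and never deleted, and the root deletes nothing.

From any state, let each child in turn move until it has no improving move. This takes boundedly many moves, since the mover's utility increases strictly. The children are then pairwise adjacent. A non-bridge link to $r$ is now worth $x-b_2<0$ to a child, so the children delete such links until $r$ is pendant.

The result is a stable 4-star with leaf counts $4,3,3,3$, and the argument shows that no other reachable state is stable. From every state, and under any tie-breaking, this order of moves has probability bounded away from zero. So the stage ends in this 4-star with probability one.

At stage 18, lower $c_0$ so that $0<\theta<1$, and apply Proposition 2 with $m=3$.

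**Case $k=3$.** Grow the tree with $\theta=5$. While $D\le3$, Lemma 4 gives $t_i\le2$. If $D=3$ and there are at most nine nodes, some child has $\varphi\le2\theta+4<3\theta$. So the tenth entry produces three children $X,Y,Z$ with two leaves each.

For stage 10, set $\gamma=1/5$ and $x=b_2/6$, and rescale $c_0$ to keep $\theta=5$. Bridges are never deleted. While the six leaves remain pendant, all distances are at most 5. Define

$$W_i=-\#\{w:E(i,w)\ne\emptyset\}+\sum_{\{v,w\}:\,i\in E(v,w)}\frac{2}{|E(v,w)|}.$$

If $b_3,b_4,b_5$ were replaced by $b_2$, a non-bridge link would be worth

$$\frac{b_2}{5}\Big(\Delta W_i-\frac{25}{6}\Big)$$

to $i$, where $\Delta W_i$ is the increase in $W_i$ due to the link. The replacement raises each utility by between $0$ and $(9+72\gamma)(b_2-b_5)$, which is less than $b_2/30$. So the true worth is negative if $\Delta W_i\le4$, and positive if $\Delta W_i\ge13/3$. Three facts follow.

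1. *The six leaves refuse all links.* Such a leaf does not become essential. It stops paying rent on at most its new neighbor and three other nodes of $\{r,X,Y,Z\}$. So $\Delta W\le4$.

2. *Every non-bridge link to a child has negative worth for $r$.* If the children induce a connected graph, then $r$ is not essential and $\Delta W_r\le3$. Otherwise, up to symmetry, the link is $rX$, added to the path $X\,Y\,r\,Z$. The root stops paying rent on $X$. It also gains on the nine pairs between the branches of $X$ and $Z$. In total, $\Delta W_r=1+1+4\cdot\frac13+4\cdot\frac16=4$.

3. *Two children separated by an essential node both want to link.* Say they are $X$ and $Y$. Then $X$ gains 1 on $Y$. It gains at least 1 on each of the two pairs formed by $Y$ and a leaf of $X$, and at least $\frac13$ on each of the four pairs formed by a leaf of $X$ and a leaf of $Y$. So $\Delta W_X\ge13/3$.

From any state, let $r$ move until all its links are bridges. Then proceed according to its degree.

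- If $d_r=3$, let a child link to another child, and let $r$ delete a link of the resulting triangle. Now $d_r=2$.
- If $d_r=2$, the four nodes form a path, say $X\,Y\,r\,Z$. The only improving move of $X$ is to link to $Z$. Then let $r$ delete a link, so that $d_r=1$.
- If $d_r=1$ and the children form a path, let one of its ends close the triangle.

This ends in a 3-star with leaf counts $3,2,2$. By facts 1–3 it is stable, and the procedure shows that no other reachable state is. As for $k=4$, it is reached with probability one.

From stage 11 on, take $\gamma=0$, $0<y<\alpha$ and $0<\theta<1$, and apply Proposition 2 with $m=2$. ∎
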